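# AN ENTROPY CRITERION FOR STOCHASTIC ALGORITHMS WITH ARBITRARILY COUPLED NOISE COORDINATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doukhan and Brandière justify the ODE method from square-summable noise steps $c_n$ and from assumptions on each coordinate of the noise separately. We determine how far this extends to noise multiplied by $C^2$ functions of the state. Under a fourth-order condition on each coordinate, the noise acts on bounded trajectories as a Lie bracket drift. The step of this drift is $\pi^{-1}c_n^2\log(1/c_n^2)$, and its coefficients form the imaginary part of a complex correlation matrix. Every deterministic choice of such coefficients is obtained by coupling i.i.d. sequences with any given standardized law having a fourth moment. Hence the ODE method applies for all couplings and all drift steps if and only if $\sum c_n^2\log(1/c_n)<\infty$. We also give a Kiefer–Wolfowitz algorithm, driven by a stationary Gaussian noise with i.i.d. coordinates, which converges to a wrong point.

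**AMS Subject Classification:** Primary 62L20; Secondary 60F15, 60L20.

**Key words and phrases:** Stochastic approximation, dependent noise, coupling, Lévy area, entropy.

## 1. INTRODUCTION

Let $(Z_n)$ be the $\mathbf R^d$-valued algorithm

$$Z_{n+1}=Z_n+\gamma_nh(Z_n)+\xi_{n+1},\qquad \xi_{n+1}=c_n\sum_{l=1}^m f_l(Z_n)\,\zeta^l_{n+1}.\tag{1}$$

Here $h$ is a continuous vector field, $f_1,\dots,f_m$ are $C^2$ vector fields, and $\zeta_n=(\zeta_n^1,\dots,\zeta_n^m)$ is the noise. The steps are deterministic and satisfy

$$0<\gamma_n\to0,\qquad \sum\gamma_n=\infty,\qquad 0<c_n<1,\qquad \sum c_n^2<\infty.\tag{2}$$

For a sequence $(a_n)$ we write $a(I)=\sum_{n\in I}a_n$. Intervals are finite intervals of integers. If $0<a_n\to0$, a sequence $(e_n)$ is called *negligible for* $(a_n)$ when

$$\lim_{s\to\infty}\ \sup\{\|e(I)\|:\ I\subset[s,\infty)\text{ an interval},\ a(I)\le1\}=0.\tag{3}$$

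The bound $1$ may be replaced by any positive number. The ODE method compares the bounded trajectories of (1) with the solutions of $dz/dt=h(z)$. What it requires of the perturbation is that $(\xi_{n+1})$ be negligible for $(\gamma_n)$; see Kushner and Clark [10] and Benaïm [1].

Doukhan and Brandière [5] obtain this for additive noise by proving that $\sum c_n\zeta_{n+1}$ converges a.s. under weak dependence. For a vector noise they make assumptions on each coordinate and none on the joint law of the coordinates. They meet a state-dependent perturbation in linear regression, and there they condition on the whole past.

We ask whether the coordinatewise theory covers (1) under the same condition on the steps. It does not, even if each coordinate is i.i.d. The obstruction is measured exactly by

$$\eta_n=\frac1\pi\,c_n^2\log\frac1{c_n^2}.\tag{4}$$

Section 2 shows that the noise acts at worst as an additional drift with steps $\eta_n$, taken from an explicit convex set. Section 3 shows that the whole set is attained. It follows that the ODE method is valid for all couplings if and only if $(\eta_n)$ is negligible for $(\gamma_n)$. This holds for every $(\gamma_n)$ if and only if the weights $c_n^2$ have finite entropy:

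$$\sum c_n^2\log(1/c_n)<\infty.\tag{5}$$

Section 4 deals with the Robbins–Monro algorithm, which is not affected, and the Kiefer–Wolfowitz algorithm, which can be. In Section 5, condition (5) characterizes the convergence of products of random matrices.

The results on state-dependent noise that we know are of two kinds. Some restrict the joint law: Nguyen et al. [16], for instance, obtain sharp conditions on the steps when the noise is centered given the whole past. Others work pathwise and entry by entry, but take $c_n=\gamma_n$, as Kouritzin and Sadeghi [9] do for linear algorithms.

It is classical that the area of the noise creates a Lie bracket drift; see Sussmann [18], Lyons [15] and, for dependent sequences, Kelly and Melbourne [8]. In [8] and [18] this drift is proportional to the variance, so under (2) its analogue is summable. Diverging areas appear in Lyons [14] and Bruned et al. [3]. Brownian motions with a logarithmic cross-covariance appear in Lavancier et al. [12], and our stationary example is a discrete relative of these. To our knowledge, the exact range of the drift over all couplings and the criterion (5) are new.

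The main proofs are collected in Section 6.

## 2. NOISE WITH WEAKLY DEPENDENT COORDINATES

We denote by $\|\cdot\|$ the Euclidean norm of a vector and the Hilbert–Schmidt norm of a matrix, and by $\|\cdot\|_p$ the norm of $L^p$. Our assumption involves one coordinate at a time.

**A-c.** *For each $l$, the variables $\zeta_n^l$ are centered and have fourth moments, $E(\sum a_n\zeta_n^l)^2\le\sum a_n^2$ for all finitely supported $(a_n)$, and*

$$\sup_{i,j}\sum_{i',j'}|\operatorname{cum}(\zeta^l_i,\zeta^l_j,\zeta^l_{i'},\zeta^l_{j'})|<\infty.$$

This holds if each coordinate is i.i.d. with mean 0, variance 1 and a finite fourth moment.

**Note.** It also holds if each coordinate satisfies the covariance bound (9) of [5] up to order four, with $\sum(r+1)\varepsilon_r<\infty$. One only has to multiply the noise by a constant, which the $f_l$ absorb. That bound is satisfied by bounded sequences which are weakly dependent in the sense of [6]. The Note is proved in the Appendix.

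Put $\Delta_n=c_n\zeta_{n+1}$ and $x\wedge y=\frac12(xy^T-yx^T)$. For a finite set $I$ of indices, let

$$V(I)=\sum_{n\in I}c_n^2,\qquad X_I=\sum_{n\in I}\Delta_n,\qquad A_I=\sum_{i,j\in I,\ i<j}\Delta_i\wedge\Delta_j .$$

The antisymmetric matrix $A_I$ is the Lévy area of the noise. If an interval $I$ is immediately followed by an interval $J$, then

$$A_{I\cup J}=A_I+A_J+X_I\wedge X_J.\tag{6}$$

Define

$$\mathcal K=\{\operatorname{Im}G:\ G\text{ is an }m\times m\text{ Hermitian positive semidefinite matrix with all }G_{ll}=1\},$$

the imaginary part being taken entrywise. This is a compact convex set of antisymmetric matrices. It contains $0$, and $\|u\|\le m$ on it. For $m=2$ it is given by $|u_{12}|\le1$.

**PROPOSITION 2.1.** *Under* (2) *and* **A-c**, *almost surely,*

$$\lim_{s\to\infty}\ \sup_{I\subset[s,\infty)}\big(\|X_I\|+\operatorname{dist}(A_I,\eta(I)\mathcal K)\big)=0,$$

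*where $I$ runs over intervals.*

For an $m\times m$ matrix $u$, put $\mathcal L(z)u=\sum_{k,l}u_{kl}\,Df_l(z)f_k(z)$. When $u$ is antisymmetric,

$$\mathcal L(z)u=\sum_{k<l}u_{kl}[f_k,f_l](z),\qquad\text{where } [f,g]=(Dg)f-(Df)g.$$

**THEOREM 2.2.** *Assume* (2) *and* **A-c**. *Almost surely on $\{\sup\|Z_n\|<\infty\}$, there is a sequence $u_n\in\mathcal K$ such that*

$$\xi_{n+1}=\eta_n\,\mathcal L(Z_n)u_n+e_n,\qquad (e_n)\text{ negligible for }(\gamma_n+\eta_n).\tag{7}$$

*If the $f_l$ and their first two derivatives are bounded, the same holds on $\{\sup\|h(Z_n)\|<\infty\}$.*

For instance, if $\eta_n/\gamma_n\to\kappa<\infty$, then (1) is a perturbed Euler scheme, of the type studied in [2], for the differential inclusion

$$dz/dt\in h(z)+\kappa\,\mathcal L(z)\mathcal K .$$

**Remark.** When (5) holds, both results remain true if **A-c** is replaced by

$$\Big\|\sum a_n\zeta_n^l\Big\|_p\le C\Big(\sum a_n^2\Big)^{1/2}\quad\text{for some }p>2\text{ and all }l,\ (a_n).\tag{8}$$

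Proposition 3.1 of [5] gives sufficient conditions for (8) in terms of $\gamma$-weak dependence.

## 3. NOISE WITH A PRESCRIBED AREA

Neither $\eta_n$ nor $\mathcal K$ can be reduced in Theorem 2.2, even for sequences of independent random signs.

**THEOREM 3.1.** *Let $\mu$ be a law on $\mathbf R$ with mean $0$, variance $1$ and a finite fourth moment. Let $(c_n)$ be as in* (2), *and let $(v_n)$ be a deterministic sequence in $\mathcal K$. There is a noise, each coordinate of which is i.i.d. with law $\mu$, such that almost surely*

$$\lim_{s\to\infty}\ \sup\Big\{\Big\|A_I-\sum_{n\in I}\eta_nv_n\Big\|:\ I\subset[s,\infty)\text{ an interval},\ \eta(I)\le1\Big\}=0.\tag{9}$$

*For this noise, Theorem* 2.2 *holds with $u_n=v_n$, whatever $h$, $f_l$ and $(\gamma_n)$ are.*

This coupling depends on $(c_n)$ and need not be stationary. In the Gaussian case, one stationary noise serves for all monotone steps.

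**THEOREM 3.2.** *Let $u=\operatorname{Im}G\in\mathcal K$. There is a centered stationary Gaussian noise with*

$$E\zeta_n^k\zeta_n^l=\operatorname{Re}G_{kl},\qquad E\zeta_n^k\zeta_{n+r}^l=\frac{u_{kl}}{\pi r}\quad(r\ne0).\tag{10}$$

*Each of its coordinates is i.i.d. standard normal. For every nonincreasing $(c_n)$ as in* (2), *the conclusions of Theorem* 3.1 *hold with $v_n=u$.*

To see the effect on convergence, we use the test algorithm

$$d=m=2,\qquad h(z)=-z,\qquad f_1(z)=(1,0),\qquad f_2(z)=(0,\,2+\sin z^1).\tag{11}$$

The origin attracts every solution of its ODE, and $[f_1,f_2](z)=(0,\cos z^1)$.

**COROLLARY 3.3.** *Assume* (2).

(i) *If $(\eta_n)$ is negligible for $(\gamma_n)$, then, for all $h$, $f_l$ and every noise satisfying* **A-c**, *$(\xi_{n+1})$ is negligible for $(\gamma_n)$ a.s. on $\{\sup\|Z_n\|<\infty\}$.*

(ii) *Otherwise, for every $\mu$ as in Theorem* 3.1, *there is a noise with i.i.d. coordinates of law $\mu$ for which the algorithm* (11) *satisfies $P(Z_n\to0)=0$.*

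(iii) *For a given $(c_n)$, case* (i) *occurs for all $(\gamma_n)$ if and only if* (5) *holds.*

*Proof.* (i) For large $s$, an interval $I\subset[s,\infty)$ with $\gamma(I)\le1$ has $\gamma(I)+\eta(I)\le2$. By (7), the sum of the $\xi_{n+1}$ over $I$ is $O(\eta(I))+o(1)=o(1)$.

(ii) Use Theorem 3.1 with $(v_n)_{12}=1$. There are $\delta>0$ and intervals $I_j$ going to infinity with $\gamma(I_j)\le1$ and $\eta(I_j)\ge\delta$. Since $\eta_n\to0$, we may shorten them so that $\eta(I_j)\to\delta$. Almost surely on $\{Z_n\to0\}$, relation (7) shows that the increment of $Z^2$ over $I_j$ tends to $\delta$. This is a contradiction.

(iii) A summable sequence is negligible. If $\sum\eta_n=\infty$, take $\gamma_n=\eta_n$. ∎

This last choice has $\gamma_n=O(c_n)$, and it is eventually nonincreasing when $(c_n)$ is nonincreasing. So it lies within the step conditions of [5].

For nonincreasing $(c_n)$, condition (5) is equivalent to $\sum c_n^2\log n<\infty$. Indeed, $nc_n^2$ is then bounded, and $c_n^2\log(1/c_n^2)\le2c_n^2\log n+n^{-2}$.

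## 4. EXAMPLES OF APPLICATION

**4.1. Robbins–Monro algorithm.** Here $c_n=\gamma_n$, as in the regression algorithm of [5]. Then $\eta_n=o(\gamma_n)$ and Corollary 3.3 (i) applies. The coupling of the coordinates can matter only when the noise steps are much larger than the drift steps.

**4.2. Kiefer–Wolfowitz algorithm.** To minimize $\Psi(z)=\|z\|^2/4$ on $\mathbf R^2$, use central differences of half-width $b_n$ and gains $a_n$. Suppose the errors on the two differences are $-\zeta^1_{n+1}$ and $-(2+\sin Z_n^1)\zeta^2_{n+1}$. With the normalization of [5], this gives (11) with $\gamma_n=a_n$ and $c_n=a_n/b_n$. For $b>0$ and large $n$, take

$$a_n=\frac1{n\log n},\qquad b_n=\frac b{\sqrt n}.$$

The usual conditions $\sum a_n=\infty$, $\sum a_nb_n^2<\infty$ and $\sum(a_n/b_n)^2<\infty$ all hold.

**COROLLARY 4.1.** *For this algorithm and every noise satisfying* **A-c**, *$\limsup\|Z_n\|\le1/(\pi b^2)$ a.s. For the stationary noise* (10) *with $u_{12}=\rho\in[-1,1]$,*

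$$Z_n\to\Big(0,\frac{\rho}{\pi b^2}\Big)\quad a.s.$$

*Proof.* First, if $y_{n+1}=(1-\gamma_n)y_n+e_n$ with $(e_n)$ negligible for $(\gamma_n)$, then $y_n\to0$. To see this, cut time into intervals $[s,t)$ with $1/2\le\gamma([s,t))\le1$. Summation by parts gives $y_n=y_s\prod_{s\le i<n}(1-\gamma_i)+o(1)$ uniformly for $s\le n\le t$, and the product is at most $e^{-1/2}$ at $n=t$.

By Proposition 2.1, this gives $Z_n^1\to0$. The perturbation $\xi$ is unchanged if $h$ is replaced by $(-z^1,0)$, which is bounded along the trajectory. So the last assertion of Theorem 2.2 applies. As $\eta_n/\gamma_n\to1/(\pi b^2)$, we get

$$Z^2_{n+1}=(1-\gamma_n)Z_n^2+\gamma_n\frac{(u_n)_{12}}{\pi b^2}+e'_n,$$

with $(e_n')$ negligible for $(\gamma_n)$. Thus, up to $o(1)$, $Z_n^2$ is a weighted average of the numbers $(u_i)_{12}/(\pi b^2)$. Both claims follow, the second from Theorem 3.2. ∎

## 5. PRODUCTS OF RANDOM MATRICES

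Let $H_1,\dots,H_m$ be real square matrices, and put

$$\Pi_{s,t}=\Big(\mathrm{Id}+c_{t-1}\sum_l\zeta_t^lH_l\Big)\cdots\Big(\mathrm{Id}+c_s\sum_l\zeta_{s+1}^lH_l\Big).$$

We say that the product *converges* if $\sup_{t>s}\|\Pi_{s,t}-\mathrm{Id}\|\to0$ as $s\to\infty$. This is the multiplicative counterpart of the convergence of $\sum c_n\zeta_{n+1}$.

**PROPOSITION 5.1.** *Let $(c_n)$ be as in* (2). *If* (5) *holds, the product converges a.s. for every noise satisfying* **A-c** *or* (8). *If* (5) *fails and two of the $H_l$ do not commute, then, for every $\mu$ as in Theorem* 3.1, *there is a noise with i.i.d. coordinates of law $\mu$ for which the product a.s. does not converge.*

## 6. PROOFS

All the statements are asymptotic, so we discard finitely many indices and assume $\sum c_n^2\le1/4$. The letter $C$ denotes a constant which may change from line to line.

**6.1. Three lemmas.** For positive weights $c_1,\dots,c_N$, let $M$ be the antisymmetric matrix

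$$M_{jk}=\tfrac12c_jc_k\operatorname{sgn}(k-j),\tag{12}$$

and put $|M|=(M^TM)^{1/2}$ and $V=\sum c_k^2$. Both $M$ and $|M|$ have Hilbert–Schmidt norm at most $V/2$. If the weights are $(c_n)_{n\in I}$ and $\zeta^l=(\zeta^l_{n+1})_{n\in I}$, then $A_I^{kl}=(\zeta^k)^TM\zeta^l$.

For equal weights, the logarithm in the next lemma is that of the triangular projection [11]. The eigenvalue computation is of a classical kind; compare [7].

**LEMMA 6.1.** *We have*

$$\Big|\operatorname{tr}|M|-\frac1\pi\sum_kc_k^2\log\frac V{c_k^2}\Big|\le V.$$

*Proof.* For $x\in\mathbf C^N$ and $0\le k\le N$, put $s_k=\frac12(\sum_{j>k}c_jx_j-\sum_{j\le k}c_jx_j)$. The map $x\mapsto s$ is a bijection onto the sequences with $s_N=-s_0$. Moreover,

$$c_kx_k=s_{k-1}-s_k,\qquad (Mx)_k=\tfrac12c_k(s_{k-1}+s_k).$$

For $\lambda>0$, the equation $Mx=\mathrm i\lambda x$ therefore reads

$$s_k=s_{k-1}\exp\big(2\mathrm i\arctan(c_k^2/(2\lambda))\big),\qquad 1\le k\le N.$$

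So $\mathrm i\lambda$ is an eigenvalue, necessarily simple, if and only if

$$\varphi(\lambda):=\frac1\pi\sum_k\arctan\frac{c_k^2}{2\lambda}\ \in\ \frac12+\mathbf Z .$$

The function $\varphi$ is continuous and strictly decreasing, and $0<\varphi(\lambda)\le V/(2\pi\lambda)$. Let $n(\lambda)$ be the number of eigenvalues $\mathrm i\lambda'$ with $\lambda'>\lambda$. Then $|n(\lambda)-\varphi(\lambda)|\le1/2$, and $n(\lambda)=0$ for $\lambda\ge V/2$. Hence $\operatorname{tr}|M|=2\int_0^{V/2}n(\lambda)\,d\lambda$ is within $V/2$ of

$$2\int_0^{V/2}\varphi(\lambda)\,d\lambda=\frac1\pi\sum_kc_k^2\Big(y_k\arctan\frac1{y_k}+\frac12\log(1+y_k^2)\Big),\qquad y_k=\frac V{c_k^2}\ge1.$$

The expression in parentheses exceeds $\log y_k$ by an amount between $0$ and $1+\frac12\log2<\pi/2$. ∎

The second lemma is a chaining argument of Rademacher–Menshov type. A similar splitting by mass is used in [13].

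**LEMMA 6.2.** *Let $q>2$ and let $(w_n)$ be positive and summable. Let $D_I\ge0$ be random variables indexed by intervals, with $D_{I\cup J}\le D_I+D_J$ for adjacent $I,J$, and $\|D_I\|_q\le w(I)^{1/2}$. Put*

$$\omega(I)=\sup\sum_kD_{I_k}^q,$$

*the supremum being over finite families of disjoint intervals contained in $I$. Then $\omega$ is superadditive, and $\omega([s,\infty))\to0$ a.s.*

*Proof.* Superadditivity is clear. Fix an interval $I_0$. A nonempty interval can be split into one point and two intervals, possibly empty, each having at most half its weight. Split $I_0$ in this way repeatedly. Let $\mathcal P_j$ consist of the intervals of generation $j$ and their splitting points. It has at most $2^{j+1}$ members, each of weight at most $2^{-j}w(I_0)$.

An interval $I\subset I_0$ is the disjoint union of the maximal members that it contains. In each generation, at most two intervals meet $I$ without being contained in it. So this decomposition uses at most six members of each $\mathcal P_j$, and disjoint intervals use different members. Subadditivity and Hölder's inequality give

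$$\omega(I_0)\le C\sum_{j\ge0}(j+1)^q\sum_{P\in\mathcal P_j}D_P^q .$$

Since $q>2$, it follows that $E\omega(I_0)\le Cw(I_0)^{q/2}$. By monotone convergence, $E\omega([s,\infty))\to0$. Finally, $\omega([s,\infty))$ is nonincreasing in $s$. ∎

The third lemma is Davie's estimate [4], whose proof we adapt to the recursion (1). Write $F(z)x=\sum_lf_l(z)x^l$ and

$$\mathbb X_I=\sum_{i,j\in I,\ i<j}\Delta_i\Delta_j^T=A_I+\frac12X_IX_I^T-\frac12\sum_{n\in I}\Delta_n\Delta_n^T.\tag{13}$$

**LEMMA 6.3.** *Let $2<q<3$, and let the $f_l$ and their first two derivatives be bounded. Suppose that $Y_{n+1}=Y_n+\beta_n+F(Y_n)\Delta_n$. Let $\varpi$ be a superadditive function of intervals, positive on nonempty ones, such that*

$$\|X_I\|\le L\varpi(I)^{1/q},\qquad\|\mathbb X_I\|+\|\beta(I)\|\le L\varpi(I)^{2/q}\qquad\text{whenever }\varpi(I)\le1.$$

*There are $\delta_0,C>0$, depending only on $F,q,L$, such that, for $I=[s,t)$ with $\varpi(I)\le\delta_0$,*

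$$\Big\|\sum_{n\in I}F(Y_n)\Delta_n-F(Y_s)X_I-\mathcal L(Y_s)\mathbb X_I\Big\|\le C\varpi(I)^{3/q},\qquad\|Y_t-Y_s\|\le C\varpi(I)^{1/q}.$$

*Proof.* Let $R_{st}$ be the vector inside the first norm, and write $\varpi=\varpi([s,t))$. We have $R_{ss}=R_{s,s+1}=0$. For $s\le v\le t$,

$$R_{st}-R_{sv}-R_{vt}=\sum_l\big(f_l(Y_v)-f_l(Y_s)-Df_l(Y_s)F(Y_s)X_{[s,v)}\big)X^l_{[v,t)}+\big(\mathcal L(Y_v)-\mathcal L(Y_s)\big)\mathbb X_{[v,t)}.$$

Suppose $\varpi\le1$ and $\|R_{sv}\|\le\varpi^{2/q}$. Then $Y_v-Y_s=F(Y_s)X_{[s,v)}+O(\varpi^{2/q})$. By Taylor's formula, the right-hand side has norm at most $C_1\varpi^{3/q}$, with $C_1=C_1(F,q,L)$.

Put $C_2=2C_1/(1-2^{1-3/q})$ and $\delta_0=\min(1,C_2^{-q})$. We show $\|R_{st}\|\le C_2\varpi^{3/q}$ by induction on $t-s$. Let $v<t$ be the largest index with $\varpi([s,v))\le\varpi/2$. By superadditivity, $\varpi([v+1,t))\le\varpi/2$. Applying the bound above to $(s,v,t)$ and to $(v,v+1,t)$, we get

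$$\|R_{st}\|\le2C_2(\varpi/2)^{3/q}+2C_1\varpi^{3/q}=C_2\varpi^{3/q}.$$

The second inequality follows from the first. ∎

**6.2. Proof of Proposition 2.1.** Let $Q$ be a symmetric matrix, and let $\Gamma$ be the covariance matrix of $\zeta^l$. By **A-c**, $\Gamma$ has operator norm at most 1, and

$$\operatorname{Var}\big((\zeta^l)^TQ\zeta^l\big)=2\operatorname{tr}(Q\Gamma Q\Gamma)+\sum Q_{ij}Q_{i'j'}\operatorname{cum}(\zeta_i^l,\zeta_j^l,\zeta_{i'}^l,\zeta_{j'}^l)\le C\|Q\|^2.\tag{14}$$

For the last sum we used $2|Q_{ij}Q_{i'j'}|\le Q_{ij}^2+Q_{i'j'}^2$. Taking $Q_{ij}=c_ic_j$ gives $E\|X_I\|^4\le CV(I)^2$.

Let $M$ be the matrix (12) of an interval $I$. The matrix $\mathrm iM$ is Hermitian with modulus $|M|$, so $|M|+\mathrm iM$ is positive semidefinite. Hence so is the Gram matrix

$$\big((\zeta^k)^T(|M|+\mathrm iM)\zeta^l\big)_{k,l\le m}.\tag{15}$$

Its imaginary part is $A_I$. Each diagonal entry $q_l=(\zeta^l)^T|M|\zeta^l$ involves a single coordinate, which is why no assumption on the joint law is needed.

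Put $t=\max(\eta(I),q_1,\dots,q_m)$. Raising all the diagonal entries of (15) to $t$ shows that $A_I\in t\mathcal K$. Therefore

$$\rho_I:=\operatorname{dist}(A_I,\eta(I)\mathcal K)\le m\sum_l(q_l-\eta(I))_+ .$$

Lemma 6.1 gives $Eq_l\le\operatorname{tr}|M|\le\eta(I)+V(I)$, and (14) gives $\operatorname{Var}q_l\le CV(I)^2$. So $\|\rho_I\|_2\le CV(I)$.

By (6) and the convexity of $\mathcal K$, adjacent intervals satisfy $\rho_{I\cup J}\le\rho_I+\rho_J+\|X_I\|\|X_J\|$. Hence

$$D_I=\max(\|X_I\|,\rho_I^{1/2})$$

is subadditive, and $\|D_I\|_4\le CV(I)^{1/2}$. Lemma 6.2, with $q=5/2$ and $w_n=Cc_n^2$, completes the proof.

Under (5) and (8), diagonalizing $|M|$ gives $\|q_l\|_{p/2}\le C\operatorname{tr}|M|$. Lemma 6.2 then applies with $q=\min(p,5/2)$ and $w_n=C(\eta_n+c_n^2)$. ∎

**6.3. Proof of Theorem 2.2.** By modifying the $f_l$ outside a large ball, it is enough to prove the last assertion. Keep $q$ and $\omega$ from Section 6.2. Fix a sample point at which $h(Z_n)$ is bounded, $\omega([s,\infty))\to0$ and $\sum\|\Delta_n\|^2<\infty$. Put $\tau_n=\gamma_n+\eta_n$ and

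$$\varpi(I)=\omega(I)+\tau(I)+\sum_{n\in I}\|\Delta_n\|^2.\tag{16}$$

We have $\|X_I\|\le\omega(I)^{1/q}$ and $\|A_I\|\le m\eta(I)+\omega(I)^{2/q}$. In view of (13), Lemma 6.3 applies with $\beta_n=\gamma_nh(Z_n)$.

Let

$$\epsilon_s=\omega([s,\infty))^{1/q}+\sum_{n\ge s}\|\Delta_n\|^2+\sup_{n\ge s}\tau_n,$$

which tends to $0$. From a large index on, cut time into consecutive intervals $I=[s,t)$, each being the shortest with $\tau(I)\ge\epsilon_s^{1/2}$. Along these intervals,

$$\tau(I)\to0,\qquad\epsilon_s=o(\tau(I)),\qquad\varpi(I)=O(\tau(I)).$$

On each $I$, choose $u_n\in\mathcal K$ constant and such that $\|A_I-\eta(I)u_n\|=\rho_I$. Then

$$X_I=O(\epsilon_s),\qquad\mathbb X_I=\sum_{n\in I}\eta_nu_n+O(\epsilon_s).\tag{17}$$

Since $3/q>1$, Lemma 6.3 gives

$$\sum_{n\in I}\xi_{n+1}=\sum_{n\in I}\eta_n\mathcal L(Z_s)u_n+o(\tau(I)).$$

The same lemma gives $\max_{n\in I}\|Z_n-Z_s\|\to0$, and $\mathcal L$ is Lipschitz. So the sequence $(e_n)$ defined by (7) satisfies $e(I)=o(\tau(I))$.

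On any subinterval of $I$, the sum of the $e_n$ is $O(\varpi(I)^{1/q})=o(1)$. An interval of $\tau$-length at most 1 consists of whole intervals $I$ and at most two such subintervals. This proves (7).

Finally, suppose that (9) holds. Add the supremum in (9) to $\epsilon_s$. Then (17) holds with $u_n=v_n$, and so does (7). Thus (9) is all that remains to be proved in Theorems 3.1 and 3.2. ∎

**6.4. A Gaussian coupling.** The next lemma rests on the duality between the trace norm and the operator norm, as in the optimal Gaussian couplings of [17].

**LEMMA 6.4.** *Let $u=\operatorname{Im}G\in\mathcal K$, and let $T$ be a real antisymmetric $N\times N$ matrix of operator norm at most $1$. There are jointly Gaussian vectors $g^1,\dots,g^m$, each standard in $\mathbf R^N$, with*

$$Eg^k(g^l)^T=\operatorname{Re}G_{kl}\,\mathrm{Id}+u_{kl}T .$$

*For $M$ as in* (12), *the variable $(g^k)^TMg^l$ has mean $u_{kl}\operatorname{tr}(M^TT)$ and variance at most $V^2$. One can choose $T$ so that $\operatorname{tr}(M^TT)=\operatorname{tr}|M|$.*

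*Proof.* The proposed covariance is $\operatorname{Re}G\otimes\mathrm{Id}+u\otimes T$. Diagonalize $T$, whose eigenvalues are $\mathrm i\sigma$ with $|\sigma|\le1$. The covariance becomes a direct sum of the matrices $\frac{1+\sigma}2G+\frac{1-\sigma}2\overline G$, so it is positive semidefinite.

The formula for the mean is immediate. The matrix $R=Eg^k(g^l)^T$ has operator norm at most 1, so Wick's formula gives the variance $\|M\|^2+\operatorname{tr}(MR^TMR^T)\le2\|M\|^2$. For the last claim, take $T=M|M|^{-1}$ on the range of $M$, and $T=0$ on its kernel. ∎

**6.5. Proof of Theorem 3.1.** If $\sum\eta_n<\infty$, any coupling satisfies (9) by Proposition 2.1. So assume $\sum\eta_n=\infty$.

*Blocks, packets and cells.* Let $\bar V_s=\sum_{n\ge s}c_n^2$. Cut time into consecutive *blocks* $J=[s,t)$, each being the shortest with $\eta(J)\ge\bar V_s^{1/2}$. Put

$$N=N_J=\lceil\bar V_s^{-1/4}\rceil,\qquad v_J=\frac1{\eta(J)}\sum_{n\in J}\eta_nv_n\in\mathcal K .$$

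Then $\eta(J)\to0$ and $N_J\to\infty$. Comparison with $\int_0^1x^{-1/4}dx$ gives

$$\sum_JN_JV(J)<\infty.\tag{18}$$

For each $a\ge1$, list in increasing order the indices $n\in J$ with $2^{-a-1}<c_n^2\le2^{-a}$. Group them into successive *cells* of $N$ indices, leaving fewer than $N$ over. The union of these cells, if nonempty, is the *packet* $P=P(J,a)$.

Only values of $a$ with $2^{-a-1}<\bar V_s$ occur. So the leftover indices of $J$ carry a total $\eta$-weight

$$O\big(N\bar V_s\log(1/\bar V_s)\big)=o(\eta(J)).\tag{19}$$

Let $M_P$ be the matrix (12) built on the weights $V(B)^{1/2}$, where $B$ runs in order through the cells of $P$. We claim that

$$\sum_{P\subset J}\operatorname{tr}|M_P|=(1+o(1))\,\eta(J).\tag{20}$$

Since $1\le V(B)/c_n^2\le2N$ for $n\in B$, Lemma 6.1 gives

$$\operatorname{tr}|M_P|=\eta(P)-\frac1\pi V(P)\log\frac1{V(P)}+O\big(V(P)\log(2N)\big).$$

The inequality $\log x\le x$, with $x=\bar V_s/(a^2V(P))$, gives

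$$0\le V(P)\log\frac1{V(P)}\le\frac{\bar V_s}{a^2}+V(P)\log\frac1{\bar V_s}+2V(P)\log a .$$

Now $\eta(P)\ge\pi^{-1}aV(P)\log2$, and the smallest $a$ occurring in $J$ tends to infinity. So the terms $V(P)\log a$ add up to $o(\eta(J))$. The other errors add up to $O(\bar V_s\log(1/\bar V_s))=o(\eta(J))$. Together with (19), this proves (20).

*Construction of the noise.* Different packets and leftover indices receive independent noises. At a leftover index, take $m$ independent variables of law $\mu$.

In a packet $P\subset J$, take Gaussian vectors $g^l=(g_B^l)_B$ from Lemma 6.4, with $u=v_J$ and $\operatorname{tr}(M_P^TT)=\operatorname{tr}|M_P|$. Let $(\theta_n)$ be i.i.d. with law $\mu$. Let $S_B^l$ be the nondecreasing function of $g_B^l$ which has the law of

$$V(B)^{-1/2}\sum_{n\in B}c_n\theta_n .$$

Given all the $g_B^l$, draw the vectors $(\zeta^l_{n+1})_{n\in B}$ independently, each from the conditional law of $(\theta_n)_{n\in B}$ given that this normalized sum equals $S_B^l$. For fixed $l$ the $g_B^l$ are independent, so each coordinate of the noise is i.i.d. with law $\mu$.

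Within a cell, the $c_n^2$ differ by a factor at most 2. So along any sequence of cells with $N\to\infty$, the normalized sums converge in law to the standard normal, and their fourth moments tend to 3. Their quantile functions then converge almost everywhere and in $L^4$. Hence

$$\|S_B^l-g_B^l\|_4\le\alpha_N,\qquad\text{where }0<\alpha_N\to0 .$$

*The area of a block.* The cells of a packet follow one another, so

$$A_P^{kl}=\sum_{B\subset P}A_B^{kl}+(g^k)^TM_Pg^l+(S^k-g^k)^TM_PS^l+(g^k)^TM_P(S^l-g^l).$$

For the first term, $E\|A_B\|\le E(\sum_{n\in B}\|\Delta_n\|)^2\le mNV(B)$. The second term has mean $(v_J)_{kl}\operatorname{tr}|M_P|$ and standard deviation at most $V(P)$.

Each of the last two terms has the form $\alpha_Nx^TM_Py$, where $x$ and $y$ each have independent centered entries bounded in $L^4$. The positivity of (15) gives

$$2|x^TM_Py|\le x^T|M_P|x+y^T|M_P|y .$$

These two forms have mean at most $C\operatorname{tr}|M_P|$. By (14), their standard deviation is at most $CV(P)$.

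It remains to estimate $A_J-\sum_{P\subset J}A_P$. Count each leftover index as a packet for this purpose, and let $M$ be the matrix (12) of $J$. The $(k,l)$ entry of the difference is

$$\sum_{P\ne P'}(\zeta_P^k)^TM_{PP'}\zeta_{P'}^l,$$

where $M_{PP'}$ is the submatrix of $M$ indexed by $P\times P'$. By independence, each term has second moment $\|M_{PP'}\|^2$, and terms from different unordered pairs are orthogonal. So the entry has second moment at most $2\|M\|^2\le V(J)^2$.

Combining these estimates with (20), we obtain

$$\Big\|A_J-\sum_{n\in J}\eta_nv_n\Big\|\le o(\eta(J))+\Theta_J,\qquad\Theta_J\ge0,\quad E\Theta_J\le CN_JV(J),\tag{21}$$

where the term $o(\eta(J))$ is deterministic. By (18), $\sum_J\Theta_J<\infty$ a.s.

*General intervals.* Number the blocks $J_1,J_2,\dots$ and put $W_j=X_{J_1}+\dots+X_{J_j}$. The $X_{J_j}$ are independent and centered. Hence $(W_j)$ and the partial sums of $\sum_jW_{j-1}\wedge X_{J_j}$ are martingales bounded in $L^2$, and they converge a.s. By (6),

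$$A_{J_a\cup\dots\cup J_b}-\sum_{j=a}^bA_{J_j}=\sum_{j=a}^bW_{j-1}\wedge X_{J_j}-W_{a-1}\wedge(W_b-W_{a-1}).$$

This tends to $0$ as $a\to\infty$, uniformly in $b$. With (21), we get (9) for intervals made of whole blocks.

A general interval has at most two additional end pieces, each contained in a block. Their $\eta$-weights tend to $0$. By Proposition 2.1, so do their areas and the cross terms in (6). This proves (9). ∎

**6.6. Proof of Theorem 3.2.** Let $T_{ij}=1/(\pi(j-i))$ for $i\ne j$, and $T_{ii}=0$. By Hilbert's inequality, every finite section of $T$ has operator norm at most 1. Lemma 6.4 then shows that the process (10) exists and that each coordinate is i.i.d. standard normal. It also gives

$$EA_I=a_Iu,\qquad a_I=\operatorname{tr}(M^TT)=\frac1\pi\sum_{i,j\in I,\ i<j}\frac{c_ic_j}{j-i},\qquad E\|A_I-EA_I\|^2\le CV(I)^2.$$

Put

$$D_I=\max\big(\|X_I\|,\ (mV(I))^{1/2},\ \|A_I-EA_I\|^{1/2}\big).$$

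Since $\|E(X_I\wedge X_J)\|\le m(V(I)V(J))^{1/2}$, relation (6) shows that $D$ is subadditive. Also $\|D_I\|_4\le CV(I)^{1/2}$. By Lemma 6.2, $\sup_{I\subset[s,\infty)}\|A_I-EA_I\|\to0$ a.s.

It remains to compare $a_I$ with $\eta(I)$. Write $V=V(I)$. By Lemma 6.1,

$$a_I\le\operatorname{tr}|M|\le\eta(I)+V.$$

Let $p_1\ge p_2\ge\dots$ be the successive values of $c_n^2$ on $I$. Monotonicity gives $\pi a_I\ge\sum_rp_r\log r$. For $\epsilon>0$, apply $\log x\le x$ with $x=V/(p_rr^{1+\epsilon})$. This yields

$$\pi\eta(I)=\sum_rp_r\log\frac1{p_r}\le(1+\epsilon)\pi a_I+V\log\frac1V+V\Big(1+\frac1\epsilon\Big).$$

Take $\epsilon=V^{1/2}$. Then $a_I-\eta(I)\to0$ as $V\to0$, uniformly over the intervals with $\eta(I)\le1$. This proves (9). ∎

**6.7. Proof of Proposition 5.1.** On the space of matrices, take compactly supported $C^2$ fields with $f_l(Y)=H_lY$ for $\|Y-\mathrm{Id}\|\le1$. Apply Lemma 6.3 with $\beta_n=0$ and $Y_s=\mathrm{Id}$, and with $\varpi$ given by (16) for $\tau_n=\eta_n$. The constants do not depend on $s$.

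If $I=[s,t)$ and $\varpi(I)$ is small enough, the trajectory stays in the ball $\|Y-\mathrm{Id}\|\le1$. Hence

$$\Pi_{s,t}=\mathrm{Id}+\sum_lX_I^lH_l+\sum_{k,l}\mathbb X_I^{kl}H_lH_k+O\big(\varpi(I)^{3/q}\big).\tag{22}$$

Under (5), $\varpi([s,\infty))\to0$ a.s., so the product converges.

Now suppose that (5) fails and, say, $H_1H_2\ne H_2H_1$. Use Theorem 3.1 with $(v_n)_{12}=-(v_n)_{21}=1$ and all other entries zero; this matrix belongs to $\mathcal K$. Fix a small $\delta>0$, and choose $t=t(s)$ so that $\eta([s,t))\to\delta$. Then $\varpi([s,t))\to\delta$ a.s. Relations (9), (13) and (22) give

$$\Pi_{s,t}=\mathrm{Id}+\delta(H_2H_1-H_1H_2)+O(\delta^{3/q})+o(1).$$

For $\delta$ small enough, this stays away from $\mathrm{Id}$. ∎

## 7. APPENDIX

*Proof of the Note in Section* 2. Let $(\zeta_n)$ be a centered real sequence with fourth moments. Suppose that, for $t_1\le\dots\le t_k$ and $1\le j<k\le4$,

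$$|\operatorname{Cov}(\zeta_{t_1}\cdots\zeta_{t_j},\ \zeta_{t_{j+1}}\cdots\zeta_{t_k})|\le C\varepsilon_{t_{j+1}-t_j},$$

where $(\varepsilon_r)$ is nonincreasing and $\sum(r+1)\varepsilon_r<\infty$. The covariance matrix has uniformly summable rows. So it has operator norm at most 1 once the sequence is multiplied by a suitable constant.

For $t_1\le\dots\le t_4$, put $R_{ab}=E\zeta_{t_a}\zeta_{t_b}$. The fourth cumulant is

$$E\zeta_{t_1}\zeta_{t_2}\zeta_{t_3}\zeta_{t_4}-R_{12}R_{34}-R_{13}R_{24}-R_{14}R_{23}.$$

Let $r$ be the largest of the three gaps. If it is the first or the last gap, each of the four terms is $O(\varepsilon_r)$. If it is the middle gap, the first two terms together form a covariance of order $\varepsilon_r$, and the last two are $O(\varepsilon_r)$.

For the indices $i,j,i',j'$ we have $3r\ge\max(|i'-i|,|j'-i|)$. Therefore

$$\sum_{i',j'}|\operatorname{cum}(\zeta_i,\zeta_j,\zeta_{i'},\zeta_{j'})|\le C\sum_{k\ge0}(k+1)\varepsilon_{\lceil k/3\rceil}<\infty,$$

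uniformly in $i$ and $j$. ∎
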